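# High-Dimensional Linear Regression from Shuffled Replications

Claude

*Autonomous unpublished manuscript*

## Abstract

How many independent experiments are needed to recover $d$ regression weights when the labels of each experiment are shuffled? We answer this for Gaussian features and $R\approx\alpha d$ experiments whose size grows at any rate. At every noise level, the limiting minimax error is determined by the global maximum of a scalar potential built from Euler's partition function. An iterative self-moments estimator, which runs in linear time, reaches the first critical point of the same potential. It is therefore asymptotically minimax whenever the two points coincide. At low noise there is a threshold $\alpha_c\approx0.1846$. Above it, the weights can be recovered in polynomial time with error proportional to the noise, although the experiment means alone would require $\alpha\ge1$. Below it, recovery is statistically possible, but gradient methods fail even with exponentially many restarts.

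## 1 Introduction

Many instruments measure a whole population at once and report the measurements in no particular order. Abid, Poon and Zou [1] asked whether linear regression is possible from such data. They found empirically that *replications*, independent experiments that are shuffled separately, can turn a useless estimate into an accurate one. This happened even with identically distributed replications, and even with fewer replications than weights. They left open a theory of these regimes, and the question of which order-invariant estimator is best.

We address both questions in high dimension. There are $R$ replications of $m$ points each, and replication $r$ consists of features $X_r\in\mathbb R^{m\times d}$ and labels

$$y_r=\pi_r(\rho X_rw_0+\sigma e_r),\qquad |w_0|=1,\quad \rho^2+\sigma^2=1.\tag{1}$$

The entries of $X_r$ and $e_r$ are independent $N(0,1)$, and the $\pi_r$ are independent uniformly random permutations. The signal-to-noise ratio (SNR) is $\rho^2/\sigma^2$. We stack the data into $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, where $n=Rm$. The marginal law of the labels does not depend on $w_0$, so all the information lies in the sampling fluctuations of the replications.

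**Example: Four Weights per Replication.** The aptamer study in [1] fits 21 weights to 5 replications. Take a similar ratio, $R=d/4$, in model (1), with an SNR of 15 dB. Using the replication means alone leaves a limiting squared error of $0.76$. Algorithm 1 attains $0.0028$, and no estimator does better.

> **Algorithm 1: Iterated Self-Moments (ISM)**
>
> **Inputs:** $X$, $y$; the losses $\ell_p$ and schedule $0=p_0<\dots<p_T$ of Section 2.2.
>
> Set $\hat w_0=0\in\mathbb R^d$ and $u_0=0\in\mathbb R^n$. For $t=1,\dots,T$:
>
> 1. $g_t=-\nabla\ell_{p_{t-1}}(u_{t-1})$.
> 2. Let $v_t$ be the unit vector along the part of $X^\top g_t$ orthogonal to $v_1,\dots,v_{t-1}$.
> 3. $\hat w_t=\hat w_{t-1}+\sqrt{p_t-p_{t-1}}\,v_t$.
> 4. $u_t=X\hat w_t-(1-p_t)g_t$.
>
> **Return** $\hat w_T$.

Section 2 gives the minimax error and the error of Algorithm 1. Section 3 establishes the low-noise threshold, and Sections 4 and 5 discuss the results. All proofs are in the appendix.

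**Related Work.** For a single shuffled sample, identifiability and permutation recovery are studied in [2, 3, 4]. The polynomial-time algorithm of [5] for growing $d$ uses lattice reduction and needs noiseless data. Gong, Wu and Xu [6] show that, for $d=o(\log n/\log\log n)$, estimation becomes possible at an SNR of order $d\log d$. Their high-dimensional test takes time $d^{\Theta(d)}$. We take the Hermite form of the self-moments from their work. The second-moment calculation in Lemma 1 goes back to Bai and Hsing [7]; see also [6, 8].

For replicated data, [9] proves rates in fixed dimension that are uniform in $m$. The bounds in [10] value a replication at one labeled example, up to constants. Sharp asymptotics for regression on group means appear in [11], and [12] uses group sums to initialize alternating minimization. To our knowledge, neither the exact risk in (1) nor a noise-tolerant polynomial-time guarantee of accurate recovery with $R<d$ was known.

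Our results have the same form as those for generalized linear models [13]. That theory assumes a fixed channel acting on one label at a time, with $n/d$ bounded. Here the likelihood is a permanent of growing size and $n/d\to\infty$. Algorithm 1 is a form of approximate message passing [14], with orthogonal increments as in [15]. We use Gaussian conditioning [16, 17], the Hamilton–Jacobi method [18] and stochastic localization [19]. Theorem 4 is an instance of the principle that message passing is optimal within broad classes of algorithms [20, 21], stated in the query model of [22].

## 2 Estimators for Replicated Data

Throughout, $d\to\infty$, $R/d\to\alpha\in(0,\infty)$, and $m\to\infty$ at an arbitrary rate. Except in Theorem 1, $\rho$ may depend on $d$ and converge to a limit in $(0,1]$, at which limiting formulas are evaluated. We write $|\cdot|$ for the Euclidean norm and $I_r$ for the rows of replication $r$.

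Let $\mathcal P(x)=\prod_{k\ge1}(1-x^k)^{-1}$ be the generating function of integer partitions. For $q\in[0,1)$, define

$$H(q)=\log\mathcal P(\rho^2q),\qquad \Phi(q)=\alpha H(q)+q+\log(1-q).\tag{2}$$

The critical points of $\Phi$ solve

$$\frac q{1-q}=\alpha\sum_{k\ge1}\frac{k\rho^{2k}q^{k-1}}{1-\rho^{2k}q^k}.\tag{3}$$

Let $q_{\rm alg}$ be the smallest solution of (3), with $q_{\rm alg}=1$ if there is none.

### 2.1 Optimal Estimator

We first place no limit on computation (see Appendix A.1 for the proof).

**Theorem 1.** *Fix $\rho\in(0,1)$. For all but countably many $\alpha$, the function $\Phi$ has a unique maximizer $q_{\rm opt}$. Whenever it does,*

$$\inf_{\hat w}\ \sup_{|w_0|=1}\mathrm E|\hat w-w_0|^2\longrightarrow1-q_{\rm opt}.$$

The limit is positive and does not depend on how fast $m$ grows. At fixed noise, larger replications cannot substitute for more replications.

### 2.2 ISM Estimator

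The self-moments estimator of [1] matches powers of the labels to powers of the predictions, using fixed weights. We use Hermite polynomials in place of powers, with weights that change as the estimate improves.

Define $h_k(u;p)$ by $e^{tu-pt^2/2}=\sum_kt^kh_k(u;p)/\sqrt{k!}$, and write $h_k(u)=h_k(u;1)$. Then $\partial_uh_k=\sqrt k\,h_{k-1}$. For centered jointly Gaussian $U,U'$ with variances $p,p'$,

$$\mathrm E\,h_k(U;p)h_l(U';p')=\mathbf 1\{k=l\}\,(\mathrm E\,UU')^k.\tag{4}$$

For $u\in\mathbb R^n$, the self-moments and the loss are

$$N_{r,k}=\frac1{\sqrt m}\sum_{i\in I_r}h_k(y_i),\qquad M_{r,k}(u;p)=\frac1{\sqrt m}\sum_{i\in I_r}h_k(u_i;p),$$

$$\ell_p(u)=\sum_{r=1}^R\sum_{k=1}^K\frac{\big(N_{r,k}-\rho^kM_{r,k}(u;p)\big)^2}{2(1-\rho^{2k}p^k)}.$$

The schedule starts from $p_0=0$ and iterates a truncation of (3):

$$\frac{p_t}{1-p_t}=\alpha\sum_{k=1}^K\frac{k\rho^{2k}p_{t-1}^{k-1}}{1-\rho^{2k}p_{t-1}^k}.\tag{5}$$

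For fixed $K$ and $T$, Algorithm 1 takes $O(nd)$ operations. Its error is as follows (Appendix A.2).

**Theorem 2.** *For every $K,T\ge1$ and every unit vector $w_0$,*

$$|\hat w_T-w_0|^2\longrightarrow1-p_T\quad\text{in probability}.$$

*Moreover, $\lim_{T\to\infty}\lim_{K\to\infty}p_T=q_{\rm alg}$.*

Thus, whenever $q_{\rm alg}=q_{\rm opt}$, a linear-time estimator comes within any $\varepsilon>0$ of the minimax risk. This holds in particular when $\rho<1$ and (3) has only one solution.

### 2.3 Regimes of Optimality

Numerical evaluation of (3) shows a unique solution for every $\alpha$ when the SNR is below about $6.5$, and for every finite SNR when $\alpha>0.3$. Table 1 shows the behavior at 15 dB, the level used in the regime plots of [1].

| $R/d$ | 0.05 | 0.15 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| Means only ($K=1$) | 0.95 | 0.86 | 0.76 | 0.53 | 0.16 |
| ISM, $1-q_{\rm alg}$ | 0.95 | 0.79 | 0.0028 | 0.0013 | 0.0006 |
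| Minimax, $1-q_{\rm opt}$ | 0.95 | 0.0054 | 0.0028 | 0.0013 | 0.0006 |

*Table 1: Limiting squared errors at 15 dB, evaluated from (2), (3) and (5).*

## 3 A Threshold at Low Noise

Since $\log\mathcal P(x)\ge x/(1-x)$, we have $\Phi(\rho^2)\to\infty$ as $\rho\to1$, while $\Phi$ stays bounded on compact subsets of $[0,1)$. Its maximizers therefore tend to 1. One can always add noise or discard replications, so Theorem 1 implies that the minimax risk vanishes as $\sigma\to0$, for every $\alpha>0$.

The iteration (5) behaves differently. Set

$$\alpha_c=\max_{0<q<1}\ \frac{q}{(1-q)\sum_{k\ge1}kq^{k-1}/(1-q^k)}\approx0.1846.$$

The maximum is attained at $q_c\approx0.442$. At $\rho=1$, we have $q_{\rm alg}=1$ exactly when $\alpha>\alpha_c$.

### 3.1 Recovery Above the Threshold

When $\alpha>\alpha_c$, the ISM estimate can be refined down to the noise level. For $r\le R$ and $k\le L$, define the trigonometric self-moments

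$$Y_{r,k}=\frac1{\sqrt m}\sum_{i\in I_r}\frac{\sin(\pi ky_i)}{\pi k},\qquad \Psi_{r,k}(v)=\frac1{\sqrt m}\sum_{i\in I_r}\frac{\sin(\pi k\langle x_i,v\rangle)}{\pi k},$$

where $x_i$ is row $i$ of $X$. Let $J$ be the Jacobian of $\Psi$. A refinement step solves the linear program

$$v^+\in\arg\min_u\ |Y-\Psi(v)-J(v)(u-v)|_1.\tag{6}$$

**Theorem 3.** *For each $\alpha>\alpha_c$ there are constants $K,T,L,C$ and $\sigma_0>0$ with the following property. If $0\le\sigma\le\sigma_0$, then with probability tending to one, the iterates $v^{(j)}$ of (6) started at $\hat w_T$ satisfy*

$$|v^{(j)}-w_0|\le C\sigma+2^{-j}\qquad\text{for all }j\ge0.$$

The proof is in Appendix A.3. Within replications, the smallest gap between noiseless labels is of order $1/(Rm^2)$, and every row of $X$ has norm $O(\sqrt{d+\log n})$ with high probability. So if $\sigma Rm^2\sqrt{d+\log n}\to0$, sorting the refined predictions also recovers every permutation.

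### 3.2 Failure Below the Threshold

A *$T$-query method* sees $y$ and adaptively requests at most $T$ products $Xv$ or $X^\top g$. It may use randomness and unlimited computation between requests. A gradient step on any loss that depends on $X$ through $Xw$ costs two queries. This covers ISM, and also descent with exact gradients on the least-squares and self-moments losses of [1].

**Theorem 4.** *Suppose $\sigma>0$ for every $d$, and let $\bar q\in(0,1)$ satisfy $\Phi'(\bar q)<0$. There is $c>0$ such that, for large $d$ and $w_0$ uniform on the sphere, every method with $T\le cd/\log(2/\sigma)$ queries satisfies*

$$\Pr\big(|\hat w-w_0|^2<1-\bar q\big)\le e^{-cd}.$$

The proof is in Appendix A.4. If $\Phi'$ changes sign at $q_{\rm alg}$, then $\bar q$ can be taken arbitrarily close to $q_{\rm alg}$, so ISM is optimal among these methods.

If $\alpha<\alpha_c$ and $\sigma\to0$, we may take $\bar q=q_c$. By a union bound, even the best of $e^{cd/2}$ restarts then has squared error at least $1-q_c\approx0.56$, with high probability.

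## 4 Discussion

Equation (3) explains why replications help. Its $k$th term is the contribution of the $k$th self-moment when the current estimate has squared correlation $q$ with $w_0$. At $q=0$ only the means contribute. As $q$ grows, higher moments become informative and raise $q$ further. At low noise this process continues to full recovery when $\alpha>\alpha_c$, and stalls when $\alpha<\alpha_c$. Each replication then pays for about $1/\alpha_c\approx5.4$ weights, compared with one weight if only its mean is used.

The results assume centered isotropic Gaussian features. Other designs can carry information in their population moments and may have other thresholds. Theorem 4 concerns query methods and does not rule out every polynomial-time algorithm.

## 5 Conclusion

A single potential, $\Phi$, describes shuffled regression with proportionally many Gaussian replications. Its global maximum gives the minimax error, and its first critical point gives the error of a linear-time self-moments estimator. At low noise, about $0.185\,d$ replications suffice for efficient recovery, and gradient methods cannot manage with fewer.

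## Appendix A: Proofs of the Theorems

We take $w_0$ uniform on the sphere. The posterior mean and ISM commute with rotations, so their errors have the same law for every $w_0$. In particular, the minimax risk equals the Bayes risk. We write $z=Xw_0$, and $\tilde y=\rho z+\sigma e$ for the unshuffled labels.

### A.1 Proof of Theorem 1

The function $\alpha\mapsto\max\Phi$ is convex, and $H(q)$ is a subgradient for each maximizer $q$. Since $H$ is strictly increasing, the maximizer is unique except at countably many $\alpha$. Since $\rho<1$, the function $H$ is also smooth and convex on $[0,1]$.

The rest of the argument uses two lemmas, proved afterwards. Let $Q$ be the law under which all entries of $(X_1,y_1)$ are independent $N(0,1)$. For $|a|<1$, let $\mathcal L_a$ be the density, with respect to $Q$, of $\big(X_1,\pi_1(X_1a+\sqrt{1-|a|^2}\,e_1)\big)$.

**Lemma 1.** *(i) $\mathrm E_Q\mathcal L_a\mathcal L_b=\mathcal P_m(\langle a,b\rangle)$, where $\mathcal P_m(x)=\prod_{k\le m}(1-x^k)^{-1}$.*

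*(ii) The function $D_m$ defined by $D_m(|a|^2)=2\,\mathrm E_Q\mathcal L_a\log\mathcal L_a$ converges to $\log\mathcal P$, uniformly on compact subsets of $[0,1)$.*

Add the side observation $O_s=sd\,w_0+\sqrt d\,W_s$, where $W$ is an independent Brownian motion in $\mathbb R^d$. With $\mathrm dw$ the uniform probability measure on the sphere, set

$$\mathcal Z_{R,s}=\int\prod_{r\le R}\mathcal L_{\rho w}(X_r,y_r)\,e^{\langle w,O_s\rangle-sd/2}\,\mathrm dw,\qquad f_d(R/d,s)=\frac2d\,\mathrm E\log\mathcal Z_{R,s}.$$

Interpolate $f_d$ linearly in its first argument. Let $\bar w$ and $\Sigma$ be the posterior mean and covariance. With $\tilde W$ the innovation Brownian motion, Itô's formula gives

$$\tfrac2d\,\mathrm d\log\mathcal Z=|\bar w|^2\,\mathrm ds+\tfrac2{\sqrt d}\langle\bar w,\mathrm d\tilde W\rangle,\qquad \mathrm d\bar w=\sqrt d\,\Sigma\,\mathrm d\tilde W.\tag{7}$$

Hence, at integer $R$,

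$$\partial_sf_d=\mathrm E|\bar w|^2\in[0,1],\qquad\partial_s^2f_d=d\,\mathrm E\operatorname{tr}\Sigma^2\ge0.\tag{8}$$

The Bayes risk is $1-\partial_sf_d(R/d,0)$.

**Lemma 2.** *The functions $f_d$ are uniformly Lipschitz, and $\eta_d:=\partial_\alpha f_d-H(\partial_sf_d)$ tends to $0$ in $L^1$ on bounded subsets of $[0,\infty)^2$.*

*Step 1: the limit of $f_d$.* With no replications, $\bar w$ is parallel to $O_s$, and $\langle w_0,O_s/|O_s|\rangle\to\sqrt{s/(1+s)}$. So $\partial_sf_d(0,s)\to s/(1+s)$, and

$$f_d(0,s)\to\psi(s):=s-\log(1+s)=\max_q\{sq+q+\log(1-q)\}.$$

We claim that

$$f_d(\alpha,s)\to f(\alpha,s):=\max_q\{\Phi(q)+sq\}.\tag{9}$$

Consider a path $s(a)$, $0\le a\le\alpha$, with $s(\alpha)=s$ and $s'(a)=-H'(b(a))$, where $b(a)\in[0,1]$. Put $p(a)=\partial_sf_d(a,s(a))$. Differentiating along the path gives

$$f_d(\alpha,s)=\psi\Big(s+\int_0^\alpha H'(b)\Big)+\int_0^\alpha\big[H(p)-pH'(b)\big]+\int_0^\alpha\eta_d(a,s(a))\,\mathrm da+o(1).$$

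For a lower bound, take $b\equiv q$. Convexity gives $H(p)-pH'(q)\ge H(q)-qH'(q)$. Using the same $q$ in the formula for $\psi$, the first two terms sum to at least $\Phi(q)+sq$.

For an upper bound, solve the differential equation obtained by taking $b=p$, and let $q$ attain the maximum defining $\psi$. Since $H(p)+(q-p)H'(p)\le H(q)$, the first two terms sum to at most $\Phi(q)+sq$.

In both cases the map $s\mapsto s(a)$ does not decrease distances. In the second case this holds because $H'(\partial_sf_d)$ is nondecreasing in $s$ and the equation is solved backwards from $\alpha$. By Lemma 2, the term containing $\eta_d$ therefore vanishes after averaging $s$ over any interval. The Lipschitz bound now gives (9).

*Step 2: lower bound on the risk.* By convexity,

$$\limsup\partial_sf_d(R/d,0)\le\frac{f(\alpha,s)-f(\alpha,0)}s.$$

As $s\downarrow0$, the right side tends to $q_{\rm opt}$.

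*Step 3: upper bound on the risk.* We simulate the side observation from $\lfloor\delta d\rfloor$ of the replications. Their sums, divided by $\sqrt m$, form an ordinary regression sample $(\bar X,\bar y)$. Given $\bar y$ and $w_0$,

$$G=\bar X^\top\bar y/|\bar y|\sim N\big(\rho|\bar y|w_0,\ I-\rho^2w_0w_0^\top\big).$$

Let $s<\rho^2\delta/2$ and $\lambda=\sqrt{sd}/(\rho|\bar y|)$, so that $\lambda^2\to s/(\rho^2\delta)$. Adding $N(0,(1-\lambda^2)I)$ noise to $\lambda G$ produces the law $N(\sqrt{sd}\,w_0,\,I-\lambda^2\rho^2w_0w_0^\top)$. This is within $O(s/\delta)+o(1)$, in total variation, of the law of $O_s/\sqrt{sd}$.

Applying the posterior mean to this vector and the remaining replications gives a limiting risk of at most

$$1-\frac{f(\alpha-\delta,s)-f(\alpha-\delta,0)}s+O(s/\delta).$$

The quotient is at least any maximizer of $\Phi$ at $\alpha-\delta$. Let $s\to0$ and then $\delta\to0$. These maximizers converge to $q_{\rm opt}$ by uniqueness. ∎

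#### Proof of Lemma 1

By Mehler's formula, the density of one correctly paired point is $\sum_kh_k(\langle x,a\rangle;|a|^2)h_k(y)$. Multiply over the $m$ points and average over permutations. The orbits $\mathcal O_\lambda$ of multi-indices in $\{0,1,\dots\}^m$ correspond to partitions $\lambda$ with at most $m$ parts. Hence

$$\mathcal L_a=\sum_\lambda S_\lambda(X_1a;|a|^2)\,S_\lambda(y_1;1),\qquad S_\lambda(u;p)=|\mathcal O_\lambda|^{-1/2}\sum_{k\in\mathcal O_\lambda}\prod_ih_{k_i}(u_i;p).$$

By (4), $\mathrm E_Q\mathcal L_a\mathcal L_b=\sum_\lambda\langle a,b\rangle^{|\lambda|}$, which is (i).

For (ii), let $x=|a|^2$, and let $\lambda$ have $n_k$ parts equal to $k$. We use the limit theorem for degenerate symmetric statistics [23]. For a standard Gaussian vector $u\in\mathbb R^m$, it says that any finitely many $S_\lambda(u;1)$ converge jointly in law to $\prod_kh_{n_k}(G_k)$, with independent standard Gaussians $G_k$.

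The terms with $|\lambda|>j$ have squared $L^2$ norm at most $\sum_{|\lambda|>j}x^{|\lambda|}$, uniformly in $m$. So $\mathcal L_a$ converges in law to

$$\mathcal L_\infty=\prod_{k\ge1}\sum_{j\ge0}x^{kj/2}h_j(G_k)h_j(G_k'),$$

where $G'$ is an independent copy of $G$. By Mehler's formula, this is the density of independent Gaussian pairs with correlations $x^{k/2}$. Thus $2\,\mathrm E\,\mathcal L_\infty\log\mathcal L_\infty=-\sum_k\log(1-x^k)$.

Part (i) supplies uniform integrability, so $D_m(x)\to\log\mathcal P(x)$. Each $D_m$ is nondecreasing by data processing, so the convergence is locally uniform. ∎

#### Proof of Lemma 2

Let $\bar{\mathcal L}$ be the posterior average of $\mathcal L_{\rho w}$. It is the conditional density of the next replication. So, between $R/d$ and $(R+1)/d$,

$$\partial_\alpha f_d=2\,\mathrm E\,\mathrm E_Q\bar{\mathcal L}\log\bar{\mathcal L}\in[0,\,2\log\mathcal P(\rho^2)].$$

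Together with (8), this gives the Lipschitz bound.

We first replace $\bar{\mathcal L}$ by $\mathcal L_{\rho\bar w}$. Let $w,w'$ be independent posterior samples. Lemma 1(i) gives

$$\|\bar{\mathcal L}-\mathcal L_{\rho\bar w}\|^2_{L^2(Q)}=\mathrm E_{w,w'}\big[\mathcal P_m(\rho^2\langle w,w'\rangle)-2\mathcal P_m(\rho^2\langle w,\bar w\rangle)+\mathcal P_m(\rho^2|\bar w|^2)\big].$$

This is at most $C\|\Sigma\|_{\rm op}^{1/2}$, because $|\mathcal P_m'|\le\mathcal P'(\rho^2)$ on $[-\rho^2,\rho^2]$. The constant does not depend on $m$. By (8), $\int_0^\infty\mathrm E\operatorname{tr}\Sigma^2\,\mathrm ds\le1/d$.

The map $\mathcal L\mapsto\mathrm E_Q\mathcal L\log\mathcal L$ is uniformly continuous on $L^2$-bounded sets of densities. So Lemma 1(ii) yields

$$\partial_\alpha f_d-\mathrm EH(|\bar w|^2)\to0\quad\text{locally in }L^1.$$

It remains to show that $|\bar w|^2$ concentrates. Removing a replication changes $\log\mathcal Z$ by an amount with second moment

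$$\mathrm E\,\mathrm E_Q\bar{\mathcal L}\log^2\bar{\mathcal L}\le1+\mathcal P(\rho^2).$$

Also, $\log\mathcal Z$ is $\sqrt d$-Lipschitz in $W_s$, and its conditional law does not depend on $w_0$. Conditioning on $w_0$, the Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}\log\mathcal Z\le CR+sd$.

By (7) and the martingale property of $\bar w$,

$$\mathrm E\Big||\bar w_s|^2-\frac2{\delta d}\log\frac{\mathcal Z_{R,s+\delta}}{\mathcal Z_{R,s}}\Big|\le2\big(\partial_sf_d(\tfrac Rd,s+\delta)-\partial_sf_d(\tfrac Rd,s)\big)^{1/2}+\frac2{\sqrt{\delta d}}.$$

The difference in parentheses has integral at most $\delta$ over $s$. On a bounded range of $s$, the integral of $\mathrm E\big||\bar w|^2-\mathrm E|\bar w|^2\big|$ is therefore $O(\sqrt\delta+1/(\delta\sqrt d))$. Take $\delta=d^{-1/3}$.

Finally, $\mathrm E|\bar w|^2$ is nondecreasing in $R$ and at most 1, so interpolation in $\alpha$ contributes $O(1/d)$ in $L^1$. ∎

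### A.2 Proof of Theorem 2

We first put query methods in a normal form. After round $t$, the method holds orthonormal vectors $v_1,\dots,v_t$ spanning $V_t$, the products $Xv_j$, and a subspace $F_t\subset\mathbb R^n$ with $X^\top F_t\subset V_t$. It can therefore compute $X$ on $V_t$ and $X^\top$ on $F_t$. We write $P_F$ and $P_F^\perp$ for the projections onto a subspace $F$ and its complement. There are two kinds of round.

- In a *left round*, the method chooses a unit vector $f_t\perp F_{t-1}$ and adds it to $F_{t-1}$. It receives the unit vector $v_t$ along $P^\perp_{V_{t-1}}X^\top f_t$, together with $Xv_t$.
- In a *right round*, it chooses a unit vector $v_t\perp V_{t-1}$ and receives $Xv_t$. We set $f_t=0$ and $F_t=F_{t-1}$.

Any query can be answered with at most one round. Put $a_t=\langle v_t,w_0\rangle$, $q_t=\sum_{j\le t}a_j^2$ and $s_t=1/(1-q_t)$.

**Lemma 3.** *For $t<d$, the rounds have the law of the following process. Draw $z,e,\pi$ and set $\xi_0=z$. In round $t$, draw fresh independent variables $\zeta_t\sim N(0,I_n)$, $\gamma_t\sim N(0,1)$, and $\chi_t>0$ with $\chi_t^2$ chi-squared on $d-t$ degrees of freedom. In a left round, also draw $v_t$ uniformly from the unit sphere of $V_{t-1}^\perp$, and put $c_t=\langle f_t,\xi_{t-1}\rangle$. In a right round, put $c_t=\sqrt{s_{t-1}}\,\gamma_t$. With $\kappa_t=c_t/\chi_t$,*

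$$s_t=s_{t-1}+\kappa_t^2,\qquad a_t=\frac{\kappa_t}{\sqrt{s_{t-1}s_t}},\qquad\xi_t=\xi_{t-1}-\kappa_t\zeta_t,$$

$$Z_t=a_t\xi_{t-1}+\sqrt{s_{t-1}/s_t}\;\zeta_t,\qquad Xv_t=P_{F_t}^\perp Z_t+\sqrt{\chi_t^2+c_t^2/s_{t-1}}\;f_t.$$

*The family $(Z_1,\dots,Z_t,\xi_t/\sqrt{s_t})$ is obtained from $(z,\zeta_1,\dots,\zeta_t)$ by an orthogonal matrix depending continuously on $\kappa_1,\dots,\kappa_t$. Furthermore,*

$$z-\sum_{j\le t}a_jXv_j=\frac{P_{F_t}^\perp\xi_t}{s_t},\qquad z-\sum_{j\le t}a_jZ_j=\frac{\xi_t}{s_t}.\tag{10}$$

Algorithm 1 consists of left rounds, with $f_t$ along $P^\perp_{F_{t-1}}g_t$. For $i\in I_r$ and $p=p_{t-1}$, its gradient is

$$g_{t,i}=\frac1{\sqrt m}\sum_{k\le K}\frac{\sqrt k\,\rho^k}{1-\rho^{2k}p^k}\big(N_{r,k}-\rho^kM_{r,k}(u_{t-1};p)\big)\,h_{k-1}(u_{t-1,i};p).\tag{11}$$

Put $\lambda_t=p_t/(1-p_t)$, which is strictly increasing in $t$. Also put $\bar a_t=\sqrt{p_t-p_{t-1}}$ and $U_t=\sum_{j\le t}\bar a_jZ_j$. We prove by induction that, in probability,

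$$\kappa_t\to\sqrt{\lambda_t-\lambda_{t-1}},\qquad u_t=U_t+\sum_{j\le t}\varepsilon_{tj}g_j\ \text{ with scalars }\varepsilon_{tj}\to0.\tag{12}$$

**Lemma 4.** *Suppose (12) holds in all rounds before $t$. Then, for $j\le l\le t$, both $\langle g_j,g_l\rangle/d$ and $\langle g_j,\xi_{t-1}\rangle/d$ converge in probability to $\lambda_j$.*

The limiting Gram matrix $(\lambda_{\min(j,l)})$ is positive definite, so round $t$ is well defined with high probability. Lemma 4 also gives

$$P_{F_t}\xi_{t-1}=g_t+o_P(\sqrt d),\qquad P_{F_{t-1}}^\perp g_t=g_t-g_{t-1}+o_P(\sqrt d),$$

where $g_0=0$ and errors are measured in Euclidean norm. Hence $c_t/\sqrt d\to\sqrt{\lambda_t-\lambda_{t-1}}$. This proves the first part of (12), and it implies $q_t\to p_t$ and $a_t\to\bar a_t$.

Since $\zeta_j$ is independent of $F_j$, we have $|P_{F_j}\zeta_j|=O_P(1)$. By Lemma 3, each $Xv_j-Z_j$ therefore lies in $F_t$ and has norm $O_P(\sqrt d)$. Using (10),

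$$X\hat w_t-U_t=\sum_{j\le t}\bar a_j(Xv_j-Z_j)=\frac{P_{F_t}\xi_t}{s_t}+o_P(\sqrt d)=(1-p_t)g_t+o_P(\sqrt d).$$

So $u_t-U_t$ lies in the span of $g_1,\dots,g_t$ and has norm $o_P(\sqrt d)$. This completes the induction.

Now $|\hat w_T|^2=p_T$ and $\langle\hat w_T,w_0\rangle=\sum_t\bar a_ta_t\to p_T$, which gives the first claim. As $K\to\infty$, the iterates (5) converge to those of the untruncated increasing map. Those iterates increase from 0 to $q_{\rm alg}$. ∎

#### Proof of Lemma 3

Let $\omega_t$ be the unit vector along $P_{V_t}^\perp w_0$, and let $E_t=(V_t+\mathbb R\omega_t)^\perp$. Let $\mathcal G_t$ contain $z,e,\pi$, the method's randomness, and the variables of the lemma up to round $t$. We maintain three properties, which hold at $t=0$:

- (a) $X\omega_t=P_{F_t}^\perp\xi_t/\sqrt{s_t}$.
- (b) Given $\mathcal G_t$, the vector $\omega_t$ is uniform on the unit sphere of $V_t^\perp$.
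- (c) Given $\mathcal G_t$ and $\omega_t$, the restriction of $X$ to $E_t$ is a standard Gaussian linear map into $F_t^\perp$.

In a left round, (a) and (c) give

$$P_{V_{t-1}}^\perp X^\top f_t=\frac{c_t}{\sqrt{s_{t-1}}}\,\omega_{t-1}+\chi_t\nu,$$

where $\nu$ is a uniform unit vector in $E_{t-1}$, a space of dimension $d-t$. In a right round, (b) shows that $v_t$ is proportional to a vector of the same form. In either case, take $\theta\in(-\pi/2,\pi/2)$ with $\tan\theta=\kappa_t/\sqrt{s_{t-1}}$. Then

$$v_t=\sin\theta\,\omega_{t-1}+\cos\theta\,\nu,\qquad\omega_t=\cos\theta\,\omega_{t-1}-\sin\theta\,\nu.$$

It follows that $a_t=\sin\theta/\sqrt{s_{t-1}}$ and $s_t=s_{t-1}/\cos^2\theta$, as stated.

By (c), $X\nu=\chi_tf_t+P_{F_t}^\perp\zeta_t$ for a fresh Gaussian vector $\zeta_t$, whose component in $F_t$ we draw independently. The restriction of $X$ to $E_t=E_{t-1}\cap\nu^\perp$ remains an independent standard Gaussian map into $F_t^\perp$. This gives (c). Applying $X$ to the last display gives (a) and the formula for $Xv_t$.

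For (b), in a left round $(\omega_{t-1},\nu)$ is a uniform orthonormal pair in $V_{t-1}^\perp$, independent of $(\chi_t,\zeta_t)$. The same is then true of $(v_t,\omega_t)$. In a right round, the direction of the part of $\omega_{t-1}$ orthogonal to $v_t$ is uniform and independent of $\theta$.

Finally, $(Z_t,\xi_t/\sqrt{s_t})$ is obtained from $(\xi_{t-1}/\sqrt{s_{t-1}},\zeta_t)$ by the same orthogonal transformation. Inverting it gives $\xi_{t-1}/s_{t-1}=a_tZ_t+\xi_t/s_t$. This and (a) prove (10). ∎

#### Proof of Lemma 4

Treat $\vartheta=(\rho,(\kappa_j),(\varepsilon_{lj}))$, with indices below $t$, as a free parameter. For each $\vartheta$, Lemma 3, (11) and (12) define vectors $u_j,g_j,\xi_j$. Their entries in replication $r$ depend only on the independent standard Gaussian rows

$$\Xi_i=(e_i,z_i,\zeta_{1,i},\dots,\zeta_{t-1,i}),\qquad i\in I_r.$$

Here we use that $N_{r,k}$ can be computed from $\tilde y$.

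Call a scalar *tame* if it is a polynomial in $m^{-1/2}$ and finitely many sums $m^{-1/2}\sum_{i\in I_r}\varphi(\Xi_i)$, where each $\varphi$ is a fixed polynomial of mean zero. Its coefficients must be continuous in $\vartheta$ and independent of $m$. Call an expression *regular* if it is a polynomial in $\Xi_i$ with tame coefficients. The average of a regular expression over $I_r$ is tame.

We claim that $\sqrt m\,g_{j,i}$ is regular. Suppose this holds for all earlier indices. Then

$$h_k(u_{j-1,i};p_{j-1})=h_k(U_{j-1,i};p_{j-1})+m^{-1/2}\cdot(\text{regular}).$$

For every $\vartheta$, the variable $U_{j-1,i}$ is a centered Gaussian of variance exactly $p_{j-1}$. The first term therefore has mean zero when $k\ge1$. So $M_{r,k}$ is tame, and the claim follows from (11).

It follows that the contribution of one replication to $\langle g_j,g_l\rangle$ is tame. So is its contribution to $\langle g_j,\xi_{t-1}\rangle$, because for every $\vartheta$ the variable $\xi_{t-1,i}$ is centered and independent of $U_{j-1,i}$.

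Each monomial in the normalized sums has mean and variance bounded uniformly in $m$. Its average over the $R$ independent replications is thus within $O_P(R^{-1/2})$ of its mean. Only finitely many monomials occur, and none depends on $\vartheta$. It therefore suffices to compute expectations at the limiting value of $\vartheta$.

At that value, $u_j=U_j$. In each row, $(U_j)$ has independent increments and variances $p_j$, and $\mathrm E\,\tilde yU_j=\rho p_j$. The variable $\xi=\xi_{t-1}$ is independent of $(U_j)_{j<t}$, and $\mathrm E\,\tilde y\xi=\rho$ by (10).

Write $p=p_{j-1}\le p'=p_{l-1}$ and $\delta_k^j=h_k(\tilde y)-\rho^kh_k(U_{j-1};p_{j-1})$. By (4) and Gaussian integration by parts,

$$\mathrm E\,\delta_k^j\delta_k^l=1-\rho^{2k}p'^k,\qquad\mathrm E\big[\delta_k^j\,h_{k-1}(U_{j-1};p)\,\xi\big]=\sqrt k\,\rho^kp^{k-1}.$$

Also, as $m\to\infty$,

$$\frac1m\sum_{i\in I_r}h_{k-1}(U_{j-1,i};p)\,h_{k'-1}(U_{l-1,i};p')\to\mathbf 1\{k=k'\}\,p^{k-1}\quad\text{in }L^2.$$

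Substituting in (11), both expectations per replication converge to

$$\sum_{k\le K}\frac{k\rho^{2k}p^{k-1}}{1-\rho^{2k}p^k}=\frac{\lambda_j}\alpha.\qquad∎$$

### A.3 Proof of Theorem 3

We prove two bounds on the Jacobian, whose entries are

$$(J(v)a)_{r,k}=m^{-1/2}\sum_{i\in I_r}\cos(\pi k\langle x_i,v\rangle)\langle x_i,a\rangle.$$

Each summand is odd in $x_i$ and therefore centered.

*Step 1: a lower bound at $w_0$.* Fix a unit vector $a$. When $z_i\in[1,2]$, we have $\mathrm E[\langle x_i,a\rangle^2\mid z_i]\ge1$. The functions $\cos(\pi kz)$ are orthogonal on $[1,2]$, with squared norm $1/2$. So the block $(J(w_0)a)_r\in\mathbb R^L$ has covariance at least $c_1I$, for an absolute constant $c_1>0$.

A Gaussian vector $G$ with such a covariance satisfies

$$\mathrm Ee^{-\beta|G|_1}\le(2\pi c_1)^{-L/2}(2/\beta)^L\le e^{-3L}$$

for a large absolute constant $\beta$. The central limit theorem applies uniformly in $a$, since third moments are bounded. For large $m$, the block therefore satisfies the same bound with $e^{-2L}$. By independence and Markov's inequality,

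$$\Pr\big(|J(w_0)a|_1\le LR/\beta\big)\le e^{-LR}.$$

The entries of $J(w_0)a$ are sub-Gaussian with an absolute constant. For each $k$, take a union bound over the $2^R$ sign vectors and a $\frac12$-net of the sphere. This gives $\sup_{|a|=1}|J(w_0)a|_1\le C_\alpha LR$ with high probability.

A net of mesh $1/(2\beta C_\alpha)$ has size $e^{O(d)}$, independently of $L$. So, for $L=L(\alpha)$ large and $c_0=1/(2\beta)$, with high probability

$$|J(w_0)a|_1\ge c_0LR\,|a|\quad\text{for all }a.\tag{13}$$

*Step 2: stability near $w_0$.* Fix $k$, a unit vector $a$, and signs $\tau_r$. The quantity $\sum_r\tau_r((J(v)-J(v'))a)_{r,k}$ is $m^{-1/2}$ times a sum of $n$ independent centered variables, each of sub-exponential norm at most $CL|v-v'|$. By Bernstein's inequality, it exceeds $CL|v-v'|(\sqrt{Rx}+x)$ with probability at most $2e^{-x}$.

Apply this to the links between successive $2^{-j}\varepsilon$-nets of the ball $|v-w_0|\le\varepsilon$. Taking $x=C'j(R+d)$ pays for a union bound over links, signs and a $\frac12$-net for $a$. Summing over $j$ and $k$ gives, with high probability,

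$$|(J(v)-J(w_0))a|_1\le CL^2\varepsilon(R+d)|a|\le\tfrac1{10}c_0LR\,|a|\tag{14}$$

for all $a$ and all $v$ in the ball, once $\varepsilon=\varepsilon(\alpha)\le1$ is small enough.

*Step 3: contraction.* The entries of $Y-\Psi(w_0)$ are centered, with variance at most $\mathrm E(\tilde y_i-z_i)^2\le2\sigma^2$. By Chebyshev's inequality across replications, $|Y-\Psi(w_0)|_1\le2\sigma LR$ with high probability.

If $|v-w_0|\le\varepsilon$, then (13), (14) and the optimality of $v^+$ give

$$0.9\,c_0LR\,|v^+-w_0|\le2\,|Y-\Psi(v)-J(v)(w_0-v)|_1\le4\sigma LR+0.4\,c_0LR\,|v-w_0|.$$

Thus $|v^+-w_0|\le\frac12|v-w_0|+5\sigma/c_0$. If $\sigma\le c_0\varepsilon/10$, iterates that start in the ball stay in it and satisfy the stated bound.

Since $\alpha>\alpha_c$, we can choose $K,T$ with $1-p_T<\varepsilon^2/2$ at $\rho=1$. By continuity, this also holds for all $\sigma\le\sigma_0$ when $\sigma_0$ is small. Theorem 2 then places $\hat w_T$ in the ball with high probability. ∎

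### A.4 Proof of Theorem 4

Put the method in normal form. Add one right round if needed, so that $\hat w$ lies in the final space $V_t$. Then $|\hat w-w_0|^2\ge1-q_t$, and it suffices to show that $q_t$ is exponentially unlikely to exceed $\bar q$.

Since $\Phi'(\bar q)<0$, we can fix $q'=\bar q+\Delta\in(\bar q,1)$ and constants with

$$\alpha\,\frac{H(q')-H(\bar q)}\Delta<A_1<A_2<A_3<\frac{\bar q}{1-\bar q}.$$

Call an event *negligible* if its probability is $e^{-\Omega(d)}$, uniformly over methods and over all sufficiently small $c$.

*Step 1: a Brownian realization.* Let $B$ be a standard Brownian motion in $\mathbb R^n$ with $B_1=z$, and set $\xi(q)=(B_1-B_q)/(1-q)$. For $q_1\le q_2$, its coordinates have covariance $1/(1-q_1)$. In the time variable $s=1/(1-q)$, it is therefore a Brownian motion started from $z$.

In Lemma 3, $\kappa_t$ is determined before $\zeta_t$ is drawn. By the strong Markov property, we may take $\xi_t=\xi(q_t)$, drawing $\zeta_t$ separately if $\kappa_t=0$. Then (10) gives $a_tZ_t=B_{q_t}-B_{q_{t-1}}$.

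Stop the process as soon as it computes a value $q_t>\bar q$. Let $\mathcal H$ be generated by $y$, the path $B_{[0,\bar q]}$ and all auxiliary independent draws. List the left vectors used as $f^1,f^2,\dots$. Pad them by a fixed rule to $T$ orthonormal vectors, and define

$$\bar\xi=\xi(\bar q),\qquad b_j=\langle f^j,\bar\xi\rangle.$$

For $q\le\bar q$, we have $(1-q)\xi(q)=B_{\bar q}-B_q+(1-\bar q)\bar\xi$. So the stopped process can be run from $\mathcal H$ and the numbers $b_j$. In particular, $f^j$ is a function of $\mathcal H$ and $b_1,\dots,b_{j-1}$.

*Step 2: crossing $\bar q$ forces $|b|$ to be large.* Let $\bar s=1/(1-\bar q)$. If $f^j$ is used in round $t$, put

$$\Gamma_j=b_j-c_t=\langle f^j,\xi(\bar q)-\xi(q_{t-1})\rangle,$$

and put $\Gamma_j=0$ for padded vectors. By orthonormality, for fixed $\mu\in\mathbb R^T$ the sum $\langle\mu,\Gamma\rangle$ is a stochastic integral with quadratic variation at most $\bar s|\mu|^2$. Hence $\mathrm Ee^{\langle\mu,\Gamma\rangle}\le e^{\bar s|\mu|^2/2}$. Averaging over $\mu\sim N(0,I/(2\bar s))$ gives $\mathrm Ee^{|\Gamma|^2/(4\bar s)}\le2^{T/2}$.

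Fix a small $\varepsilon>0$. Outside a negligible event, we have

$$|\Gamma|^2\le\varepsilon d,\qquad\bar s\sum_{t\le T+1}\gamma_t^2\le\varepsilon d,\qquad\min_{t\le T+1}\chi_t^2\ge(1-\varepsilon)d.$$

Crossing $\bar q$ means that $\sum_tc_t^2/\chi_t^2>\bar q/(1-\bar q)$. For $\varepsilon$ small, this forces $|b|^2\ge A_3d$. It remains to show that this event is negligible.

*Step 3: a tail bound in a fixed direction.* Given $B_{[0,q]}$, let $\Lambda_r(q)$ be the density of $y_r$ relative to $N(0,I_m)$. It is a copy of $\mathcal L_a$ with $|a|^2=\rho^2q$. By Lemma 1, under the true law,

$$\mathrm E\log\Lambda_r(q)\to\tfrac12H(q),\qquad\mathrm E\Lambda_r(q)\le\mathcal P(q),\qquad\mathrm E\Lambda_r(q)^{-1}=1.$$

So $\log\Lambda_r(q)$ is sub-exponential, uniformly in $m$. By Bernstein's inequality, the complement of

$$\mathcal E=\Big\{\prod_r\Lambda_r(q')/\Lambda_r(\bar q)\le e^{\Delta A_1d/2}\Big\}$$

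is negligible.

Let $\xi'=(B_{q'}-B_{\bar q})/\Delta$. The product in $\mathcal E$ is the density of the true law of $(\mathcal H,B_{[0,q']})$ with respect to a law under which $\xi'\sim N(0,I/\Delta)$ is independent of $\mathcal H$. For any $\mathcal H$-measurable unit vector $\theta$ and any $x\ge0$, it follows that

$$\Pr\big(\mathcal E,\ \langle\theta,\xi'\rangle\ge x\big)\le e^{\Delta(A_1d-x^2)/2}.\tag{15}$$

*Step 4: the adaptive direction.* Put $\theta(b)=\sum_jb_jf^j/|b|$, so that $\langle\theta(b),\bar\xi\rangle=|b|$. For each fixed value of $b$, this unit vector is $\mathcal H$-measurable.

Comparing covariances shows that $\xi'-\bar\xi$ is independent of $(B_{[0,\bar q]},B_1)$, and hence of $(\mathcal H,b)$. It is Gaussian with covariance at most $I/\Delta$. So, outside a negligible event,

$$|b|^2\ge A_3d\quad\text{implies}\quad\langle\theta(b),\xi'\rangle\ge\sqrt{A_2/A_3}\,|b|.$$

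Now condition on $\mathcal H$, $B_{[0,q']}$ and $\tilde y$. This fixes $\mathcal E$ and $\xi'$. The vector $\bar\xi$ remains Gaussian, with covariance $\eta^2I$ for some $\eta^2\ge(1-q')\sigma^2$. The $f^j$ are orthonormal and chosen successively, so the conditional density of $b$ is at most $(2\pi\eta^2)^{-T/2}$.

Integrating (15) over $b$ bounds the remaining probability by

$$(2\pi\eta^2)^{-T/2}\int_{|b|^2\ge A_3d}e^{\Delta(A_1d-A_2|b|^2/A_3)/2}\,\mathrm db\le\Big(\frac{2A_3}{\Delta(A_2-A_1)\eta^2}\Big)^{T/2}e^{-\Delta(A_2-A_1)d/4}.$$

The first factor on the right is $e^{O(T\log(2/\sigma))}=e^{O(cd)}$. For $c$ small, the bound is $e^{-\Omega(d)}$, and decreasing $c$ once more proves the theorem. ∎
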